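# The duration of linear convergence for equations in Euclidean space under relaxed continuity assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dubin's theorem proves convergence of the Newton method from a continuity bound on $F'$ centered at the initial point, with an error estimate that is at best linear. We determine how far an estimate uniform over this class can be improved in the Euclidean space $\mathbb R^d$. Arbitrary randomized methods are admitted, and the estimate is required only with a fixed probability for a right-hand side distributed uniformly in the admissible ball. With a fixed number $m\ge3$ of simultaneous evaluations per step, the best average contraction factor over $n$ steps is $\sqrt\kappa$, where $\kappa=\min\{1,d/n\}$, up to powers of $\ln(3/\kappa)$ and constants independent of $n$ and $d$. Consequently, for large $L$, the accuracy $e^{-L}$ takes of order $L/\ln(2+L/d)$ evaluations. In an infinite-dimensional Hilbert space, no method has a uniform superlinear estimate.

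**Keywords:** Newton method, relaxed continuity assumptions, lower bounds, superlinear convergence, dependence on dimension, quantitative differentiation.

## 1 Introduction

The Newton method for an equation $F(x)=y$ generates the sequence

$$x_{k+1}=x_k-F'(x_k)^{-1}(F(x_k)-y),\qquad k\ge0. \tag{1-1}$$

The Kantorovich theorem gives its quadratic convergence when $F'$ is Lipschitz continuous. Improving results of Argyros [2], Dubin [1] proved a convergence theorem that needs only a bound on $F'(x)-F'(x_0)$. He points out in his Section 3 that this generality has a cost: the majorizing sequence converges only linearly.

We ask whether this cost can be avoided. For each individual $C^1$ operator with a regular solution, the convergence of (1-1) is eventually superlinear, so the question concerns estimates valid for the whole class. Worst-case lower bounds of linear type are known for related classes [3], [4]. They leave open whether a better method could be fast for most of the right-hand sides that Dubin's theorem covers.

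For Euclidean norms, we show that the dimension decides the answer. During the first $d$ steps, no method with a bounded number of evaluations per step has a better than linear guarantee, even for a small fraction of the right-hand sides. For $n>d$ we obtain a lower bound of roughly $(d/n)^{n/2}$. A randomized method with three values of $F$ per step attains it, up to logarithms of $n/d$ in the contraction factor.

## 2 Optimal convergence theorem

### 2.1 Equations and methods

Let $X$ be a real separable Hilbert space of dimension $d\le\infty$, with norm $|\cdot|$ and operator norm $\|\cdot\|$. After the usual affine normalization, $x_0=0$, $F(0)=0$ and $F'(0)=I$. Let $\mathcal F$ be the class of such $C^1$ operators that satisfy the centered condition of [1],

$$\|F'(x)-I\|\le\omega_0(|x|),\qquad |x|\le R. \tag{2-1}$$

The first Newton step has length $|y|$, so the admissible right-hand sides form a ball $|y|\le\eta$.

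An *$n$-step method* knows $y$ and the parameters of the class. At each step it chooses at most $m$ points of $\bar B(0,R)$ and receives $F$ and $F'$ at these points. It finally returns a point $\hat x$. Its choices may depend measurably on earlier steps and on random numbers. Arithmetic is exact and is not counted. The Newton method has $m=1$.

### 2.2 Statement of the theorem

**The set $\Upsilon$.** The function $\omega_0$ is continuous and non-decreasing, $\omega_0(0)=0$, and $\omega_0(r)>0$ for $r>0$. Moreover,

$$q:=\omega_0(R)<1,\qquad 0<\eta<\eta':=R-\int_0^R\omega_0(r)\,dr. \tag{2-2}$$

An integer $m\ge1$ and a probability $p\in(0,1)$ are fixed. Unless stated otherwise, positive constants $c,C$ depend only on these data. For $n\ge1$ put

$$\kappa=\min\{1,d/n\},\qquad \gamma=\ln(3/\kappa).$$

For $|y|\le\eta'$, the *chord map* $x\mapsto x-F(x)+y$ is a $q$-contraction of $\bar B(0,R)$. Its fixed point is the solution $x_*$. Dubin's hypothesis is that $\upsilon_*=\eta+2(1-\omega_0(\upsilon_*))^{-1}\int_0^{\upsilon_*}\omega_0$ for some $\upsilon_*>\eta$. It implies (2-2) with $R=\upsilon_*$.

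**Theorem.** *Assume $\Upsilon$. In (a) and (b), let $d<\infty$ and let $y$ be uniformly distributed in $B(0,\eta)$. Probabilities refer to $y$ and to the random numbers of the method.*

*(a) For every $n$-step method there is a $C^\infty$ operator $F\in\mathcal F$ such that*

$$\mathbb P\Big(|\hat x-x_*|\le\big(c\sqrt\kappa\,\gamma^{-6}\big)^n\Big)<p. \tag{2-3}$$

*(b) If $m\ge3$, there is an $n$-step method, using no derivatives, such that for every $F\in\mathcal F$*

$$\mathbb P\Big(|\hat x-x_*|\le\big(C\sqrt\kappa\,\gamma^{2}\big)^n\Big)\ge p. \tag{2-4}$$

*(c) If $d=\infty$, then (a) holds, with $\kappa=1$, for every distribution of $y$ on $\bar B(0,\eta)\setminus\{0\}$. Here $c$ also depends on that distribution.*

Thus the optimal contraction factor tends to zero if and only if $n/d\to\infty$.

**Corollary 1.** *Assume $\Upsilon$, let $d<\infty$ and $L\ge C$, and let $y$ be uniform in $B(0,\eta)$. The least number of sequential evaluations that gives the accuracy $e^{-L}$ with probability at least $p$ for every $F\in\mathcal F$ lies between two constant multiples of $L/\ln(2+L/d)$.*

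*Proof.* Part (a) with $m=1$ gives $L\le Cn\ln(2+n/d)$, which implies the lower bound. If $L/d$ is bounded, $O(L)$ chord steps suffice. If $L/d$ is large, apply (b) with $n=\lceil4L/\ln(L/d)\rceil$. Then $C\sqrt\kappa\gamma^2\le(d/L)^{1/4}$, so $3n$ evaluations suffice. ∎

### 2.3 Proof of the lower bound

**Proposition.** *Let $0<\sigma\le\eta$ and $0<\alpha<1$. There is a random $C^\infty$ operator $F\in\mathcal F$ such that, for every $y$ with $\sigma\le|y|\le\eta$ and every deterministic $n$-step method, the event in (2-3) has probability at most $\alpha$. Here $c$ also depends on $\sigma$ and $\alpha$.*

Parts (a) and (c) follow by Fubini's theorem. Take $\alpha=p/3$, and take $\sigma$ with $\mathbb P(|y|<\sigma)\le p/3$. In (a), $\sigma=p\eta/3$ works in every dimension.

The operator will be a cycle of scalar equations. Random details of decreasing size are assigned to the equations in turn, and a method can rarely uncover more than one size per step.

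**Step 1: the operator.** Put

$$D=\min\{d,n\},\qquad N=n+1+\lceil n/\gamma\rceil\le3n,\qquad \lambda=\omega_0(\sigma/4)/8<1/8,$$

$$\varepsilon=\frac{\alpha}{144\gamma},\qquad a=\frac{\lambda\sqrt{\varepsilon\kappa}}7,\qquad \beta=\Big(\frac{\alpha}{536m\gamma^2}\Big)^2.$$

Let $1/\theta$ be the least even integer not smaller than $12/(a\varepsilon\beta)$, and let $h_j=\sigma\theta^j$. Then $\theta\ge c\sqrt\kappa\gamma^{-11/2}$ and $(N-n)\ln(1/\theta)\le Cn$. Hence

$$h_N\ge(c\sqrt\kappa\gamma^{-6})^n. \tag{2-5}$$

The *cells of level $j$*, $1\le j\le N$, are the intervals $[kh_j,(k+1)h_j)$, $k\in\mathbb Z$. Attach to the cells $Q$ independent coefficients $\xi_Q$, uniform on $[-1,1]$.

Define $\phi_j:\mathbb R\to\mathbb R$ recursively. The sum of the $\phi_{j'}$ with $j'<j$ and $j'\equiv j\pmod D$ is affine on each cell $Q$ of level $j$. Call $Q$ *active* if its slope there has modulus at most $\lambda/4$. Put

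$$\phi_j(t)=a\,\xi_Q\operatorname{dist}(t,\mathbb R\setminus Q)$$

on active cells, and $\phi_j=0$ on the others. The functions $g_i=\sum_{j\equiv i}\phi_j$ and their partial sums are $\lambda/2$-Lipschitz. Also $\sum_{j'\ge j}\sup|\phi_{j'}|\le ah_j$.

Fix $D$ orthonormal coordinates $x^i$ on $X$, with indices read modulo $D$. Let $\tau$ be an independent uniform point of $[0,W]^D$, where $W$ is large. Put

$$f_i(t)=\lambda t+g_i(t-\tau^i).$$

Let $\Phi(x)\in\mathbb R^D\subset X$ have $(i+1)$-th coordinate $f_i(x^i)$. Then $\Phi$ is $3\lambda/2$-Lipschitz and $|\Phi(x)|\le\lambda|x|+\lambda\sigma/4$. The solution $\bar x$ of $x+\Phi(x)=y$ satisfies $|\bar x|\le2\eta$ and

$$\bar x^{i+1}+f_i(\bar x^i)=y^{i+1}\qquad\text{for all }i. \tag{2-6}$$

Obtain $\Phi_\delta$ by mollifying each $g_i$ with radius $\delta=h_N/\sqrt D$. Take a smooth $\chi$ with values in $[0,1]$ that vanishes on $[0,\sigma/4]$, equals $1$ on $[\sigma/2,\infty)$, and has $|\chi'|\le8/\sigma$. Define

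$$F(x)=x+\chi(|x|)\Phi_\delta(x).$$

We have $F(x)=x$ for $|x|\le\sigma/4$, and $\|F'-I\|\le3\lambda/2+6\lambda\le\omega_0(\sigma/4)$ everywhere. Thus $F\in\mathcal F$. The solution of $x+\Phi_\delta(x)=y$ has norm greater than $\sigma/2$, so it is $x_*$. Finally, $|x_*-\bar x|\le2\sup|\Phi-\Phi_\delta|\le h_N$.

**Step 2: most levels are good.** Let $u^i=\bar x^i-\tau^i$, and let $Q_j$ be the cell of level $j$ containing $u^j$. Call $j$ *good* if $Q_j$ is active and $u^j$ is at distance at least $\varepsilon h_j$ from its ends. Otherwise call $j$ *bad*.

At a fixed point of $\mathbb R$, the slope that decides activity is a sum of fewer than $N/D$ martingale differences bounded by $a$. By Chebyshev's inequality, the cell containing that point is inactive with probability at most $16a^2N/(\lambda^2D)\le\varepsilon$.

To pass to the random point $u$, fix all coefficients. With $S$ the cyclic shift of $\mathbb R^D$, (2-6) reads

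$$(I+\lambda S)\tau=(y^i)_i-u-S\big(\lambda u^i+g_i(u^i)\big)_i.$$

Since $\det(I+S\operatorname{diag}(c_i))=1-(-1)^D\prod c_i$, the Lipschitz map $u\mapsto\tau$ has Jacobian at most $2$ in modulus. For large $W$, the point $u$ lies in a fixed cube of volume at most $2W^D$ whose side is a multiple of $h_1$. Its conditional density is therefore at most four times the uniform density on that cube.

Hence each level is bad with probability at most $4(\varepsilon+2\varepsilon)$. Markov's inequality gives

$$\mathbb P\big(\text{more than }n/(2\gamma)\text{ levels are bad}\big)\le72\varepsilon\gamma=\alpha/2. \tag{2-7}$$

**Step 3: a deep hit predicts earlier coefficients.** Say that a point $z$ *hits* level $j$ if $|z^j-\bar x^j|\le2h_j$.

*Claim. Suppose that $j$ is good and $z$ hits a level $j'>j$. From $y,\tau,z,j'$ and the coefficients of levels below $j$, one can compute $Q_j$ and an interval of length at most $\beta$ containing $\xi_{Q_j}$.*

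Let $f_i^{<j}$ be $f_i$ with all levels from $j$ on omitted. Its slopes lie in $[\lambda/2,3\lambda/2]$. Choose $i_0\in\{j+1,\dots,j+D\}$ congruent to $j'$, so that $i_0\le j'$. There is a unique $w\in\mathbb R^D$ with

$$w^{i_0}=z^{i_0},\qquad w^{i+1}+f_i^{<j}(w^i)=y^{i+1}\quad(j<i<j+D).$$

Put $e_i=|w^i-\bar x^i|$, so that $e_{i_0}\le2h_{i_0}$. For $j<i<j+D$ we have $|f_i-f_i^{<j}|\le ah_i$. Comparison with (2-6) gives

$$e_i\le\tfrac2\lambda(e_{i+1}+ah_i),\qquad e_{i+1}\le\tfrac{3\lambda}2e_i+ah_i.$$

Since $2\theta+a\le\lambda$, the first inequality gives $e_i\le2h_i$ for $i=i_0,i_0-1,\dots,j+1$. The second then gives $e_i\le2h_{j+1}$ for every coordinate.

The remaining equation of (2-6), with $i=j$, now yields

$$\big|\phi_j(w^j-\tau^j)-\big(y^{j+1}-w^{j+1}-f_j^{<j}(w^j)\big)\big|\le(2+3\lambda+3a)h_{j+1}\le3h_{j+1}.$$

As $j$ is good and $4\theta\le\varepsilon$, the point $w^j-\tau^j$ lies in $Q_j$, at distance at least $\varepsilon h_j/2$ from its ends. This identifies $Q_j$ and confines $\xi_{Q_j}$ to an interval of length at most $12\theta/(a\varepsilon)\le\beta$. The claim follows.

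**Step 4: counting the skipped levels.** Given $\tau$, an evaluation at $z$ is determined by the coefficients of the cells of level $j$ within distance $\delta$ of $z^j-\tau^j$, for $1\le j\le N$. Thus it involves $\xi_{Q_j}$ only if $z$ hits level $j$.

Regard $\hat x$ as the point of step $n+1$. Let $j_k$ be the largest level hit during the first $k$ steps, or $0$ if there is none. Suppose that $|\hat x-x_*|\le h_N$ and that at most $n/(2\gamma)$ levels are bad. Then $j_{n+1}=N$. Call a level *skipped* if it is none of the $j_k$. The number $s$ of skipped levels is at least $n/\gamma$, so at least $s/2$ of them are good.

The *pattern* of such a run records:

- the skipped levels, and which of them are good;
- the $N-s$ steps at which $j_k$ increases;
- for each step with $j_k\ge j_{k-1}+2$, the index of a point that hits $j_k$.

For given $s$, the number of patterns is at most

$$\binom Ns2^s\binom{n+1}{N-s}m^s\le(2m)^s\binom Ns^2\le(134m\gamma^2)^s.$$

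Fix $\tau$ and a pattern. Simulate the method, exposing coefficients when they are needed. Before answering step $k$, go in increasing order through the levels $j\in(j_{k-1},j_k)$ marked as good. For each of them, expose all levels below $j$ and carry out the computation of the claim. Stop if it gives no interval of length at most $\beta$, or if the predicted coefficient is already exposed. Otherwise expose that coefficient, and stop unless it lies in the predicted interval.

Each such test is passed with conditional probability at most $\beta$. The simulation therefore finishes with probability at most $\beta^{s/2}$.

If the true run has the chosen pattern, the simulation does finish. Its predictions are correct by the claim. Also, $\xi_{Q_j}$ is still unexposed when tested, because no earlier step hit a level above $j_{k-1}$.

Summing over patterns and using (2-7), we obtain

$$\mathbb P(|\hat x-x_*|\le h_N)\le\frac\alpha2+\sum_{s\ge1}\big(134m\gamma^2\sqrt\beta\big)^s=\frac\alpha2+\sum_{s\ge1}\Big(\frac\alpha4\Big)^s\le\alpha.$$

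Together with (2-5), this proves the Proposition. ∎

### 2.4 Proof of the upper bound

The auxiliary notation of Section 2.3 is no longer in force. Let $y$ be uniform in $B=B(0,\eta)\subset\mathbb R^d$, and let $Z$ be an independent standard Gaussian vector. We use that $\mathbb P(|y|>\eta-r)\le dr/\eta$ and that the surface-to-volume ratio of $B$ is $d/\eta$. The symbol $\|\cdot\|_2$ denotes the Hilbert–Schmidt norm of a matrix or tensor, and $\|\cdot\|_1$ denotes the trace norm. Put $\Lambda=1/(1-q)$.

**Step 1: smoothing the inverse operator.** Expanding the squares shows that

$$|w-x|\le q|x|\iff|(1-q^2)x-w|\le q|w|. \tag{2-8}$$

Hence on $\bar B(0,\eta')$ the inverse of $F$ has the form $G=(\mathrm{id}+h)/(1-q^2)$, where $h$ is $q$-Lipschitz. Extend $h$, and with it $G$, to $\mathbb R^d$ by composing $h$ with the projection onto this ball. Put

$$G_t(w)=\mathbb E\,G(w+\sqrt tZ),\qquad J_t=G_t',\qquad A_t=J_t^{-1}.$$

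The map $G_t$ has the same form as $G$. By (2-8), the inverses $\tilde F=G^{-1}$ and $F_t=G_t^{-1}$ differ from the identity by $q$-Lipschitz maps. Moreover, $\tilde F=F$ within distance $(\eta'-\eta)/2$ of $x_*=G(y)$. We have

$$\|J_t\|\le\Lambda,\qquad\|A_t\|\le2,\qquad\|J_t'\|_2\le\Lambda\sqrt{d/t}. \tag{2-9}$$

The last bound is Bessel's inequality applied to $\partial_jJ_t(w)=t^{-1/2}\,\mathbb E[Z_jG'(w+\sqrt tZ)]$. Define

$$b(t)^2=t\,\mathbb E\|J_t'(y)\|_2^2+t^{-1}\mathbb E|G_t(y)-G(y)|^2+d^3\sqrt t.$$

**Lemma 1.** $\displaystyle\int_0^{d^{-6}}b(t)^2\,\frac{dt}t\le Cd.$

*Proof.* Every smooth vector field $V$ satisfies

$$(\operatorname{div}V)^2=\operatorname{tr}\big((V')^2\big)+\operatorname{div}\big(V\operatorname{div}V-V'V\big).$$

Apply this to the rows of a matrix field $Q\in\{J_t,\ A_t^T,\ A_tA_t^T\}$, and average over $B$. In each case $\|Q\|\le C$ and $\|Q'\|_2\le C\|J_t'\|_2$. The boundary term is at most $(d/\eta)\,2\sqrt d\,\sup\|Q\|_2\|Q'\|_2$. With the divergence taken row by row, (2-9) gives

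$$\mathbb E|\operatorname{div}Q|^2\le C\,\mathbb E\|J_t'\|_2^2+Cd^{5/2}t^{-1/2}. \tag{2-10}$$

The heat equation gives $\|J_t'\|_2^2=(\frac12\Delta-\partial_t)\|J_t\|_2^2$. By the divergence theorem, the Laplacian term has mean at most $Cd^2t^{-1/2}$. Therefore, with $T=d^{-6}$,

$$\int_0^T\mathbb E\|J_t'\|_2^2\,dt\le Cd.$$

Finally, $G_t-G=\frac12\int_0^t\operatorname{div}J_r\,dr$. The inequalities of Minkowski and Hardy, followed by (2-10), give

$$\int_0^Tt^{-2}\,\mathbb E|G_t-G|^2\,dt\le\int_0^T\mathbb E|\operatorname{div}J_t|^2\,dt\le Cd.$$

The third term of $b(t)^2$ contributes $2$. ∎

**Step 2: linearizing $F$ at the solution.** The density of $x_*$ may vary by a factor exponential in $d$. The next lemma passes from $G$ to $F$ without losing this factor. Put

$$\mathcal R_t(z)=\tilde F(x_*+z)-y-A_t(y)z.$$

**Lemma 2.** $\mathbb E\min\{1,\ t^{-1}|\mathcal R_t(\sqrt tZ)|^2\}\le Cb(t)^2.$

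*Proof.* Let $\rho=\det F_t'$ and $A=A_t$. Under the substitution $x=G_t(w)$ we have $F_t'(x)=A(w)$ and $\partial/\partial x_j=\sum_iA_{ij}\,\partial/\partial w_i$. Using the symmetry of $F_t''$ for the last identity, we get

$$\|F_t''\|_2\le C\|J_t'\|_2,\qquad \Delta F_t=\operatorname{div}(AA^T)-A\operatorname{div}A^T,\qquad \nabla\ln\rho=\operatorname{div}A^T. \tag{2-11}$$

The left sides are taken at $x$ and the right sides at $w$. By (2-10), all three have mean square at most $Cb(t)^2/t$ when $w=y$.

For $0\le r\le1$, put

$$z_r=G_t(y)+r\sqrt tZ,\qquad y_r=F_t(z_r),\qquad \mathcal J_r=\rho(z_r)/\rho(z_0).$$

Let $U$ be the event that all $y_r$ lie in $B$. Since $|y_r-y|\le2\sqrt t|Z|$, we have $\mathbb P(U^c)\le Cd^{3/2}\sqrt t\le Cb(t)^2$. For fixed $Z$, the diffeomorphism $y\mapsto y_r$ has Jacobian $\mathcal J_r$. Thus every measurable $\varphi\ge0$ satisfies

$$\mathbb E\big[1_U\,\mathcal J_r\,\varphi(y_r,Z)\big]\le\mathbb E\,\varphi(y,Z). \tag{2-12}$$

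Let $U'\subset U$ be the event that, in addition, all $\mathcal J_r\ge1/4$. On $U\setminus U'$ the function $\sqrt{\mathcal J_r}$ falls from $1$ to below $1/2$. By the Cauchy–Schwarz inequality, on that event

$$1\le t\int_0^1\mathcal J_r\,\big(Z\cdot\nabla\ln\rho(z_r)\big)^2dr.$$

So (2-11) and (2-12) give $\mathbb P(U\setminus U')\le Cb(t)^2$.

It remains to work on $U'$, where the factor $\mathcal J_r$ in (2-12) can be replaced by $1/4$. Since $G_t(y_1)=G_t(y)+\sqrt tZ$,

$$|\tilde F(x_*+\sqrt tZ)-y_1|\le2|(G-G_t)(y)|+2|(G-G_t)(y_1)|.$$

Taylor's formula gives

$$y_1-y-\sqrt tA(y)Z=t\int_0^1(1-r)F_t''(z_r)[Z,Z]\,dr.$$

For fixed $x$ we have $\mathbb E|F_t''(x)[Z,Z]|^2=2\|F_t''(x)\|_2^2+|\Delta F_t(x)|^2$. By (2-11) and (2-12), both displayed quantities have mean square at most $Ctb(t)^2$ on $U'$. Adding them proves the lemma. ∎

**Step 3: matrix martingales.** Let $\Pi_\epsilon$ replace each singular value $\varsigma$ of a matrix by $\min\{\varsigma,\epsilon\}$. It is the Hilbert–Schmidt projection onto the convex set $\{\|\cdot\|\le\epsilon\}$. For a sequence of $d\times d$ matrices $M_0,\dots,M_n$, define

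$$Y_0=0,\qquad Y_{k+1}=\Pi_\epsilon(Y_k+M_{k+1}-M_k),\qquad K_k(\epsilon)=M_k-Y_k.$$

Thus $\|K_k(\epsilon)-M_k\|\le\epsilon$.

**Lemma 3.** *If $(M_k)$ is a martingale with $\|M_k\|\le\Lambda$, then*

$$\mathbb E\sum_{k<n}\|K_{k+1}(\epsilon)-K_k(\epsilon)\|_1\le\frac{\Lambda^2d}{2\epsilon}.$$

*Proof.* Comparing singular values gives $2\epsilon\|Q-\Pi_\epsilon Q\|_1\le\|Q\|_2^2-\|\Pi_\epsilon Q\|_2^2$. Take $Q=Y_k+M_{k+1}-M_k$, so that $Q-\Pi_\epsilon Q=K_{k+1}-K_k$. The martingale increment is orthogonal to $Y_k$ in mean, so

$$2\epsilon\,\mathbb E\|K_{k+1}-K_k\|_1\le\mathbb E\|Y_k\|_2^2-\mathbb E\|Y_{k+1}\|_2^2+\mathbb E\|M_{k+1}-M_k\|_2^2.$$

The sum of the right sides is at most $\mathbb E\|M_n\|_2^2\le\Lambda^2d$. ∎

**Step 4: the method.** If $\kappa$ exceeds a given positive constant, the output $\hat x=0$ satisfies (2-4) with a suitable $C$. We may therefore assume that $\kappa=d/n$ is sufficiently small. Put

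$$\theta=\sqrt\kappa\gamma^2\le\tfrac12,\quad \beta=\frac{(1-q)\theta}4\ge\sqrt\kappa,\quad \nu=\lceil\log_2\kappa^{-1/2}\rceil,\quad \mu=\frac\beta{4(\nu+1)},\quad r_i=3\Lambda2^{-i}.$$

Draw $\zeta$ uniformly from $[0,1]$, and set $s_k=n^{-3}\theta^{k+\zeta}$ and $t_k=s_k^2$.

The method keeps matrices $H^0,\dots,H^\nu$, initially zero. Their sum $H$ serves as an approximate inverse derivative. First, $O(\ln n)$ chord steps produce a point, again called $x_0$, within distance $s_0$ of $x_*$. Stage $k$ starts from $x_k$ with $|x_k-x_*|\le s_k$. All evaluation points, including the trial point $x'$ below, are projected onto $\bar B(0,R)$.

1. Draw a new standard Gaussian vector $Z_k$. Let $v_k$ be the projection onto $\bar B(0,2)$ of
$$\frac{F(x_k+s_kZ_k)+F(x_k-s_kZ_k)-2y}{2s_k}.$$
2. Put $x'=x_k-s_kHv_k$. If $|F(x')-y|\le(1-q)s_{k+1}$, set $x_{k+1}=x'$.
3. Otherwise the stage *fails*. Make $O(\gamma)$ chord steps from $x_k$ to obtain $x_{k+1}$ with $|x_{k+1}-x_*|\le\sqrt\kappa s_k$. Put $w_k=(x_k-x_{k+1})/s_k$, and let $u_k$ be the unit vector along $w_k-Hv_k$. Replace each $H^i$ by $\Pi_{r_i}(H^i+\mu u_kv_k^T)$.

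In both cases $|x_{k+1}-x_*|\le s_{k+1}$.

The test value $F(x')$ is requested together with the two values that the next stage needs if $x'$ is accepted. These two are discarded after a failure. Thus a successful stage takes one step of three evaluations, and a failure takes $O(\gamma)$ further steps.

Put $e_k=(x_k-x_*)/s_k$. At a failure, $2|e_k-Hv_k|>(1-q)\theta$ and $|w_k-e_k|\le\sqrt\kappa$. Hence

$$|w_k-Hv_k|\ge\beta, \tag{2-13}$$

and in particular $u_k$ is well defined.

**Step 5: failures are rare.** For the analysis, let the method complete $n$ stages. Let $W$ be an independent Brownian motion in $\mathbb R^d$, and put $M_k=J_{t_k}(y+W_{t_k})$. We first show that, conditionally on $\zeta$,

$$\mathbb E|e_k-M_kv_k|\le Cb(t_k). \tag{2-14}$$

We have

$$|e_k-M_kv_k|\le\Lambda|A_{t_k}(y)e_k-v_k|+2\|M_k-J_{t_k}(y)\|.$$

For the last term, integrate $J_{t_k}'$ along the segment from $y$ to $y+W_{t_k}$ when this segment lies in $B$, and use (2-9) otherwise. This gives

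$$\mathbb E\|M_k-J_{t_k}(y)\|^2\le t_k\mathbb E\|J_{t_k}'(y)\|_2^2+Cd^{3/2}s_k\le Cb(t_k)^2.$$

For the first term, $|A_{t_k}(y)e_k|\le2$, so $|A_{t_k}(y)e_k-v_k|\le4$. Outside an event of probability at most $\min\{1,C\sqrt d\,s_k\}\le Cb(t_k)$, both points in item 1 lie where $F=\tilde F$. The terms linear in $Z_k$ then cancel, and

$$|A_{t_k}(y)e_k-v_k|\le4\sum_\pm\min\big\{1,\ s_k^{-1}|\mathcal R_{t_k}(s_k(e_k\pm Z_k))|\big\}.$$

Given $y$ and the past, the density of $e_k\pm Z_k$ relative to the standard Gaussian law has second moment $\exp(|e_k|^2)\le3$. The Cauchy–Schwarz inequality and Lemma 2 now prove (2-14).

Averaging over $\zeta$ and using Lemma 1,

$$\mathbb E\sum_kb(t_k)^2\le\frac1{2\ln(1/\theta)}\int_0^{d^{-6}}b(t)^2\,\frac{dt}t\le Cd.$$

The quantities $\Delta_k=|e_k-M_kv_k|+3\sqrt\kappa$ therefore satisfy

$$\mathbb E\sum_{k<n}\Delta_k\le C\sqrt{nd}. \tag{2-15}$$

Next, put $P_k^0=K_k(1)$ and $P_k^i=K_k(2^{-i})-K_k(2^{1-i})$ for $1\le i\le\nu$. Then $\|P_k^i\|\le r_i$, and the sum $P_k=\sum_iP_k^i$ satisfies $\|P_k-M_k\|\le\sqrt\kappa$. Let

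$$\mathcal V=\sum_{i\le\nu}r_i\sum_{k<n}\|P_{k+1}^i-P_k^i\|_1.$$

If $y$ is replaced by $y-W_{t_0}$, the sequence $(M_k)$ becomes a martingale, by the semigroup property of Gaussian smoothing. For that sequence, Lemma 3 gives $\mathbb E\mathcal V\le C\gamma d$. The replacement changes the law of the sequence by at most $(d/\eta)\mathbb E|W_{t_0}|\le C\kappa$ in total variation. By Markov's inequality and (2-15), with probability at least $p$,

$$\mathcal V\le C\gamma d\qquad\text{and}\qquad\sum_{k<n}\Delta_k\le C\sqrt{nd}. \tag{2-16}$$

Consider $\Psi=\sum_i\|H^i-P_k^i\|_2^2$, which is initially at most $Cd$. At a failure, $|w_k-P_kv_k|\le\Delta_k$. Projections do not increase distances, so by (2-13) the update changes $\Psi$ by at most

$$2\mu\,u_k\cdot(H-P_k)v_k+4(\nu+1)\mu^2\le-\mu\beta+2\mu\Delta_k.$$

Replacing $P_k^i$ by $P_{k+1}^i$ increases $\Psi$ by at most $4r_i\|P_{k+1}^i-P_k^i\|_1$, by duality of the operator and trace norms. Since $\Psi\ge0$, on the event (2-16) the number of failures is at most

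$$\frac{Cd+4\mathcal V}{\mu\beta}+\frac2\beta\sum_{k<n}\Delta_k\le\frac{C\gamma^2d}{\theta^2}+\frac{C\sqrt{nd}}\theta\le\frac{Cn}{\gamma^2}.$$

The failures and the initial phase together use at most $Cn/\gamma$ steps. Stop the method after $n$ steps and return the last $x_k$. On the event (2-16), its error is at most

$$\theta^{\,n-Cn/\gamma}\le(C\theta)^n,$$

because $\ln(1/\theta)\le\gamma/2$. This proves (b) and completes the proof of the Theorem. ∎

## 3 Application to operators with a Lipschitz continuous derivative

Let $\omega_0(r)=l_0r$. Condition (2-2) holds for some $R$ exactly when $l_0\eta<1/2$. The Theorem thus covers Dubin's whole range $l_0\eta\le3-2\sqrt2$.

Dubin's condition is most useful when $F'$ has a Lipschitz constant $l$ much larger than $l_0$. The Kantorovich theorem then takes over at a distance of order $1/l$ from the solution. The cost of reaching this distance is as follows.

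**Corollary 2.** *Assume $\Upsilon$ with $\omega_0(r)=l_0r$. Let $d<\infty$, let $y$ be uniform in $B(0,\eta)$, and let $L=\ln(l/l_0)\ge C$. Restrict $\mathcal F$ to operators whose derivative is $l$-Lipschitz. The least number of sequential evaluations that guarantees $|\hat x-x_*|\le1/l$ with probability at least $p$ lies between two constant multiples of $L/\ln(2+L/d)$.*

*Proof.* Rescale so that $l_0=1$. The upper bound follows from Corollary 1.

For the lower bound, take $n=\lfloor c_1L/\ln(2+L/d)\rfloor$. If $c_1$ is small and $L$ is large, then $1\le n\le L$, and the right side of (2-5) is at least $e^{-L/2}\ge1/l$. The derivatives of the operators of Section 2.3 have Lipschitz constant at most

$$C/\delta\le C\sqrt L\,e^{L/2}\le l.$$

These operators belong to the restricted class, so the Proposition applies. ∎

In particular, if $d\ge\ln(l/l_0)$, a phase of order $\ln(l/l_0)$ evaluations is unavoidable for every method.

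## 4 Comparison with the Dubin theorem and other earlier results

The estimate $|x_n-x_*|\le\upsilon_*-\upsilon_n$ of [1] does not depend on the dimension. Parts (a) and (c) show that no estimate with this property can be superlinear. This remains true if the Newton method is replaced by any randomized method of Section 2.1 and most right-hand sides are given up. Part (b) shows that the obstruction ends after a number of steps proportional to $d$. Our results concern the error estimate; they do not change the constant $3-2\sqrt2$ for the Newton method itself.

The closest lower bound we know is that of Jang and Ryu [4], which continues the worst-case theory of [3] and [5]. They show that derivatives do not accelerate deterministic methods for contractions when the dimension is large enough in terms of the number of steps. They obtain the exact contraction factor, which we do not. Our bound applies to randomized methods, to most right-hand sides of a single operator, and to all pairs $(n,d)$, including $n\gg d$.

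Novak, Ritter and Woźniakowski [6] average over smooth random scalar functions, whereas our operator is arbitrary. Estimates of the shape $(Cd/n)^{n/2}$ were proved by Rodomanov and Nesterov [7] for quasi-Newton minimization, under a Lipschitz-type condition on the Hessian. Part (b) needs no quantitative continuity of $F'$ near the solution.

Several ingredients have earlier sources.

- Chains of coordinates are standard in lower bounds [5], and Step 4 of Section 2.3 is an encoding argument of the kind used in query complexity.
- Lemma 1 is a form of Dorronsoro's estimate [8], proved through the heat flow as by Hytönen and Naor [9].
- Lemma 3 is a matrix analogue of the jump inequalities that go back to Lépingle [10], obtained by a discrete Skorokhod reflection.
- The matrix update is a projected gradient step, analyzed against a moving target as by Zinkevich [11]. Jiang, Jin and Mokhtari [12] used online learning in this way to build quasi-Newton matrices.

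To our knowledge, the cyclic construction, the dimension-free transfer in Lemma 2, and the resulting two-sided dependence on $d$ are new. We leave open the powers of $\gamma$, the optimal contraction factor for $m=1,2$, and the case of non-Euclidean norms.

## References

[1] A. Dubin, An improved convergence theorem for the Newton method under relaxed continuity assumptions, arXiv:1503.03543.

[2] I. K. Argyros, *Convergence and Applications of Newton-type Iterations*, Springer, 2008.

[3] K. Sikorski, *Optimal Solution of Nonlinear Equations*, Oxford University Press, 2001.

[4] U. Jang, E. K. Ryu, Higher-order derivatives do not accelerate the computation of fixed points, arXiv:2607.05947.

[5] A. S. Nemirovsky, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[6] E. Novak, K. Ritter, H. Woźniakowski, Average-case optimality of a hybrid secant-bisection method, *Math. Comp.* 64 (1995), 1517–1539.

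[7] A. Rodomanov, Yu. Nesterov, Rates of superlinear convergence for classical quasi-Newton methods, *Math. Program.* 194 (2022).

[8] J. R. Dorronsoro, A characterization of potential spaces, *Proc. Amer. Math. Soc.* 95 (1985), 21–31.

[9] T. Hytönen, A. Naor, Heat flow and quantitative differentiation, arXiv:1608.01915.

[10] D. Lépingle, La variation d'ordre $p$ des semi-martingales, *Z. Wahrsch. Verw. Gebiete* 36 (1976), 295–316.

[11] M. Zinkevich, Online convex programming and generalized infinitesimal gradient ascent, *Proc. ICML*, 2003.

[12] R. Jiang, Q. Jin, A. Mokhtari, Online learning guided curvature approximation: a quasi-Newton method with global non-asymptotic superlinear convergence, *Proc. COLT*, 2023.
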